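# On What Efficient Learners Must Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnable binary hypothesis class has a sample compression scheme of constant size, has a learner whose outputs form a class of finite VC-dimension, and is contained in a properly learnable class. All of this remains true when learners have to be computable. We determine when it remains true in polynomial time. For algorithms with polynomial advice there is a dichotomy: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, then the four properties coincide, and otherwise no two of them do.

In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, some class of VC-dimension 1 is agnostically learnable in polynomial time, although every polynomial-time learner for it has a range of infinite VC-dimension. Every polynomial-time compression scheme for this class has size $(\log m)^{1-o(1)}$ or more on $m$ examples, which is nearly tight. Assuming one-way functions, we also give a class that is efficiently learnable with three mistakes, while the outputs of every efficient learner for it form a class that is hard to learn.

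**Keywords:** PAC learning, sample compression, VC-dimension, computational complexity

## 1. Introduction

Agarwal et al. (2020) asked how much of the fundamental theorem of statistical learning survives when learners are algorithms. Their analysis of improper learning (their Theorem 22) assumes that the range of the learner has finite VC-dimension. They conjectured that this costs nothing, because every computably learnable class should be contained in one that is computably and properly learnable (their Conjecture 23). Building on Sterkenburg (2022), Delle Rose et al. (2023) proved the conjecture; see Kattermann and Krapp (2025) for later developments. Computability therefore changes which classes can be learned, but the ones that remain are still learned by empirical risk minimization (ERM) over a VC class.

That proof inspects every domain point below the largest point of the sample, so it takes exponential time. Still, the standard example of efficient improper learning follows the same pattern: 3-term DNF formulas are learned by passing to 3-CNF formulas (Pitt and Valiant, 1988). Even without a tractable superclass, one might expect an efficient learner that generalizes for one of the two usual reasons, namely uniform convergence over its range or compression of the sample to a few examples. Without time bounds, constant-size compression is always possible (Moran and Yehudayoff, 2016). It is efficient whenever ERM is (Hanneke et al., 2019).

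Our main result is that **each of these three expectations fails in polynomial time, and fails separately, unless NP has polynomial-size circuits**. For algorithms with advice, this assumption is also necessary. The separating classes have VC-dimension at most 3. They are agnostically learnable in polynomial time, from a number of examples that does not depend on the input length.

The failures have a common cause. An efficient learner cannot tell which inputs exist, or which of them are exceptional. It therefore has to treat a total class much as it would treat a partial concept class in the sense of Alon et al. (2021).

The closest earlier lower bounds concern other resources. Decatur et al. (2000) and Blanc et al. (2025) give classes of small VC-dimension for which efficient learners need many *examples*, the latter from NP-hardness. Garg et al. (2022) give, under cryptographic assumptions, tasks for which efficient learners need long *descriptions*. Our classes need few examples, and our lower bounds concern the functions that a learner outputs, however they are described.

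Section 2 fixes the framework and Section 3 states the dichotomy. Section 4 proves the positive results and Section 5 the separations. Section 6 turns to learners that may use polynomially many examples.

## 2. Setup

### 2.1. General background

**Computation.** The domain is $X=\{0,1\}^*$, ordered by length and then lexicographically. A function is *efficient* if a deterministic polynomial-time algorithm computes it. It is *efficient with advice* if the algorithm also receives a string of polynomial length that depends only on the input length. The sets decidable in this way form $\mathrm{P/poly}$. The inclusion $\mathrm{NP}\subseteq\mathrm{P/poly}$ implies $\Sigma_2^p\subseteq\mathrm{P/poly}$, and it collapses the polynomial hierarchy (Karp and Lipton, 1980). We identify $\{0,1\}^d$ with the field $\mathrm{GF}(2^d)$, which can be constructed in time polynomial in $d$ (Shoup, 1990).

**Learning.** A class $\mathcal H$ is a nonempty set of functions $X\to\{0,1\}$. We write $L_D$ and $L_S$ for the true and the empirical error. A sample or distribution is *realizable* if some member of $\mathcal H$ has error zero on it.

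A *learner* is a function $A(S,x)\in\{0,1\}$, and its output on $S$ is the hypothesis $A(S)=A(S,\cdot)$. It *learns* $\mathcal H$ if for all $\epsilon,\delta$ there is a number $m(\epsilon,\delta)$ such that
$$\Pr_{S\sim D^m}[L_D(A(S))\le\epsilon]\ge1-\delta$$
for all realizable $D$ and all $m\ge m(\epsilon,\delta)$. An *agnostic* learner achieves error $\inf_{h\in\mathcal H}L_D(h)+\epsilon$ for every $D$. As in Agarwal et al. (2020), the sample size does not depend on the length of the domain points.

We use Sauer's lemma and the fundamental theorem of statistical learning freely (Shalev-Shwartz and Ben-David, 2014). We also use the standard *compression bound*. If a fixed rule computes a hypothesis from at most $k$ of the $m$ sample points and $k$ further bits, then with probability $1-\delta$ its true and empirical errors differ by $O\big(\sqrt{(k\log m+\log(1/\delta))/m}\big)$.

### 2.2. Efficient learnability

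**Definition 1 (Compression; Littlestone and Warmuth, 1986)** *A* compression scheme *of size $k(m)$ for $\mathcal H$ is a function $\rho$ with the following property. For every realizable sample $S$ of length $m$, there are a sequence $T$ of at most $k(m)$ examples of $S$ and a string $b$ of at most $k(m)$ bits such that $\rho(T,b,\cdot)$ is consistent with $S$. The scheme is* efficient *if $\rho$ is.*

We call $(T,b)$ a *code* for $S$. We put no time bound on finding it, which strengthens our lower bound. For constant $k$, exhaustive search finds it in polynomial time. Over $m$ fixed domain points there are at most $(2m+1)^k2^{k+1}$ codes of size $k$.

**Definition 2 (Witness; Sterkenburg, 2022)** *A* witness *of arity $k$ for $\mathcal H$ maps each tuple $x_1<\dots<x_k$ to a labeling of it that no member of $\mathcal H$ produces.*

**Definition 3** *We consider four properties of a class $\mathcal H$.*

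- **(L)** Learning: *$\mathcal H$ has an efficient learner.*
- **(C)** Compression: *$\mathcal H$ has an efficient compression scheme of constant size.*
- **(R)** Range: *$\mathcal H$ has an efficient learner whose outputs on realizable samples form a class of finite VC-dimension.*
- **(E)** Embedding: *some class $\mathcal H'\supseteq\mathcal H$ has an efficient learner that outputs a member of $\mathcal H'$ on every sample realizable by $\mathcal H'$.*

*Each property also has a version with advice.*

Properties (R) and (E) are polynomial-time forms of the assumption in Theorem 22 and the conclusion of Conjecture 23 of Agarwal et al. (2020). They constrain only the outputs on realizable samples, which again strengthens the lower bounds.

## 3. Summary of Results

**Theorem 4** *For every class, (E) $\Rightarrow$ (R) $\Rightarrow$ (C) $\Rightarrow$ (L), with or without advice.*

1. *If $\mathrm P=\mathrm{NP}$, the four properties are equivalent. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, their versions with advice are equivalent.*
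2. *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, none of the three implications can be reversed. In each case, some class has the weaker property without advice and lacks the stronger one even with advice.*

Thus, with advice, the equivalence of any two of the properties is itself equivalent to $\mathrm{NP}\subseteq\mathrm{P/poly}$. The forward implications are part of Theorem 6. The table locates the remaining claims.

| | Total computable learners | Polynomial time, $\mathrm P=\mathrm{NP}$ | Polynomial time, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ |
|---|---|---|---|
| (L) $\Rightarrow$ (C) | holds | holds, Theorem 7 | fails, Theorem 11 |
| (C) $\Rightarrow$ (R) | holds | holds, Theorem 7 | fails, Theorem 15 |
| (R) $\Rightarrow$ (E) | holds | holds, Theorem 7 | fails, Theorem 16 |

The column for computable learners follows from the work of Delle Rose et al. (2023) and Moran and Yehudayoff (2016). Theorem 18 extends the lower bounds of Theorems 15 and 16 to randomized learners with polynomially many examples, assuming one-way functions.

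All our separating classes are decidably representable in the sense of Agarwal et al. (2020), and their members can be evaluated in polynomial time. We do not require that valid representations be recognizable in polynomial time.

## 4. Efficient Witnesses

The witness characterization of computable learning does survive in polynomial time. The proofs in this section adapt known arguments. The first is the method of Alon et al. (2021) for learning partial classes. Lemma 5 and Theorem 6 hold with or without advice.

Given a witness $w$ of arity $k$ and a finite $U\subseteq X$, let $\mathcal G(U)$ be the set of functions $U\to\{0,1\}$ that avoid the labeling $w(x_1,\dots,x_k)$ on every increasing $k$-tuple from $U$. It contains the restrictions of all members of $\mathcal H$.

**Lemma 5** *Let $w$ be efficient. Then $\mathcal G(U)$ can be listed efficiently. Moreover, there is an efficient learner $W$ such that every $g\in\mathcal G(U)$ is, on $U$, the strict majority of $W(T_1),\dots,W(T_t)$. Here $t=12\lceil\log_2(|U|+1)\rceil$, and each $T_i$ consists of $3k$ points of $U$ labeled by $g$. The $T_i$ can be found efficiently from $U$ and $g$.*

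**Proof** The class $\mathcal G(U)$ has VC-dimension less than $k$, so it has at most $(|U|+1)^k$ members. Restrictions of its members to $U'\subseteq U$ lie in $\mathcal G(U')$. We can therefore list it by adding one point at a time.

Join two members of $\mathcal G(U')$ by an edge if they differ at exactly one point. By Haussler et al. (1994), this graph has an orientation whose out-degrees are at most the VC-dimension. Fix the lexicographically first one.

On input $(T,x)$ with $|T|=3k$, let $U'$ consist of $x$ and the points of $T$. If $x$ occurs in $T$, then $W$ copies its label. Otherwise at most two members of $\mathcal G(U')$ are consistent with $T$. If there is one, $W$ follows it. If there are two, $W$ follows the head of their edge. In all other cases it predicts 0. Since $|U'|\le3k+1$, this is efficient.

In any sequence of $3k+1$ examples labeled by $g$, fewer than $k$ are predicted wrongly from the others. By symmetry, for every distribution on $U$ some $T$ gives $W(T)$ error at most $1/3$. We can find it among the $|U|^{3k}$ candidates.

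Now boost. Start with unit weights on $U$. In each round, choose $T_i$ with weighted error at most $1/3$ and double the weights of the misclassified points. After $t$ rounds the total weight is at most $|U|(4/3)^t$. A point misclassified in at least half the rounds would have weight at least $2^{t/2}$. This is impossible, because $(3\sqrt2/4)^{12}>2$. ■

**Theorem 6** *For every class $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ has property (L);*
2. *$\mathcal H$ has an efficient witness;*
3. *$\mathcal H$ has an efficient agnostic learner;*
4. *$\mathcal H$ has an efficient compression scheme of size $O(\log m)$.*

*Moreover, (E) $\Rightarrow$ (R) $\Rightarrow$ (C) $\Rightarrow$ (L).*

**Proof** Assume 1, with learner $A$, and let $m=m(\frac1{10},\frac1{10})$. On any $2m$ points, the computable No-Free-Lunch lemma (Agarwal et al., 2020, Lemma 19) finds a labeling for which $A$ has error at least $1/8$ with probability at least $1/7$, under the uniform distribution on these points. This labeling is not realizable. The search makes a constant number of calls to $A$, so 2 holds.

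Assume 2. Lemma 5 gives 4 directly. For 3, let $U$ be the set of sample points, choose $g\in\mathcal G(U)$ of least empirical error, and output the majority vote from Lemma 5. Its empirical error is at most that of every member of $\mathcal H$, and it is determined by $O(\log m)$ sample points and bits. The compression bound and Hoeffding's inequality give 3, which implies 1.

Assume 4. For some constant $m$ there are fewer than $2^m$ codes over any $m$ points. Evaluate all of them and output a labeling that none produces. This gives 2, and it also proves (C) $\Rightarrow$ (L).

A learnable class has finite VC-dimension, so (E) $\Rightarrow$ (R).

For (R) $\Rightarrow$ (C) we follow Moran and Yehudayoff (2016). Let $A$ be the learner, let $m_0=m(\frac13,\frac12)$, and let $S$ be realizable. For each distribution on $S$, some sequence $T$ of $m_0$ examples of $S$ gives $A(T)$ error at most $1/3$. By the minimax theorem, there is a distribution over such $T$ under which each example of $S$ is classified correctly with probability at least $2/3$.

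The outputs of $A$ on realizable samples form a class of finite VC-dimension, so the dual class has finite VC-dimension too (Assouad, 1983). Uniform convergence for the dual class gives $T_1,\dots,T_t$, with $t$ independent of $S$, such that the majority of the $A(T_i)$ is consistent with $S$. Their concatenation is the code. ■

When NP is easy, the superclass of Delle Rose et al. (2023) can be searched efficiently. What makes this possible is that its members have short descriptions. For a single function, a closely related fact appears in Amir et al. (2003).

**Theorem 7** *If $\mathrm P=\mathrm{NP}$, then every class with property (L) is contained in a class of finite VC-dimension that has an efficient ERM on all samples. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same holds with advice.*

**Proof** Let $w$ be an efficient witness of arity $k$, and let $X_n$ be the set of strings of length at most $n$. A *description of level $n$* is a list of $12(n+1)$ samples $T_i$ of length $3k$ over $X_n$. It describes the function that is the majority of the $W(T_i)$ on $X_n$, with ties broken to 0, and is 0 elsewhere.

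Call a description *valid* if the restriction of this function to $X_n$ lies in $\mathcal G(X_n)$. Descriptions have length polynomial in $n$, and validity is a coNP condition. By Lemma 5, every member of $\mathcal G(X_n)$ has a valid description.

Let $\mathcal H'$ consist of $\mathcal H$ and all validly described functions. On $x_1<\dots<x_{k+1}$, no member of $\mathcal H'$ produces the labeling $(w(x_1,\dots,x_k),1)$. For a described function, this is because the final 1 forces all these points into $X_n$. So $\mathcal H'$ has VC-dimension at most $k$.

Let $S$ be a sample over $X_n$. Every member of $\mathcal H'$ agrees on $X_n$ with a validly described function of level at most $n$. Hence the first valid description of level at most $n$ with least empirical error is an ERM for $\mathcal H'$. Prefix search finds it in polynomial time with a $\Sigma_2^p$ oracle. If $\mathrm P=\mathrm{NP}$, the oracle is not needed.

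In the version with advice, supply the advice of $w$ for tuples from $X_n$ as part of the oracle queries, and use $\Sigma_2^p\subseteq\mathrm{P/poly}$. ■

## 5. Separations from Worst-Case Hardness

Throughout this section we assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For each satisfiable formula $\varphi$, fix a satisfying assignment $s(\varphi)$.

Let $\mathcal Y$ and $\mathcal N$ be distributions over satisfiable and unsatisfiable formulas, respectively, of a common length $\ell$. We call them a *$(p,\eta)$-hard pair* if the acceptance probabilities of every circuit of size $p(\ell)$ under $\mathcal Y$ and $\mathcal N$ differ by at most $\eta$. The next lemma is a standard use of the minimax theorem; compare Lipton and Young (1994).

**Lemma 8** *For every polynomial $p$ and every $\eta>0$ there is a $(p,\eta)$-hard pair.*

**Proof** Suppose not, and fix a length $\ell$ at which both kinds of formulas exist. One player chooses a satisfiable $\varphi$ and an unsatisfiable $\psi$. The other chooses a circuit $Q$ of size at most $p(\ell)+1$ and receives $Q(\varphi)-Q(\psi)$. Every mixed strategy of the first player has a reply with payoff above $\eta$.

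By the minimax theorem, some distribution over circuits accepts every satisfiable formula with probability at least $\eta$ higher than every unsatisfiable one. By Hoeffding's inequality, some $O(\ell/\eta^2)$ of these circuits estimate all $2^\ell$ acceptance probabilities to within $\eta/4$. Comparing their average with a threshold decides satisfiability at length $\ell$. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ■

We use the lemma as follows. Suppose an efficient test, possibly with advice, receives a constant number of formulas and assignments. One formula is drawn from $\mathcal Y$, and its assignment is not used. Drawing it from $\mathcal N$ instead changes the acceptance probability by at most $\eta$. To see this, fix all other random choices and hard-wire them into a circuit. The polynomial $p$ depends only on the test, so we always choose the hard pair last.

### 5.1. Learning without compression

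A *partial class* is a set $P\subseteq\{0,1,*\}^{[N]}$, where $*$ means undefined. It has VC-dimension at most 1 if, on any two coordinates, some pattern in $\{0,1\}^2$ is produced by no member. A *disambiguation* of $P$ is a subset of $\{0,1\}^{[N]}$ that contains an extension of every member of $P$. The following result rests on the work of Balodis et al. (2021) on the Alon–Saks–Seymour problem.

**Theorem 9 (Alon et al., 2021)** *There are partial classes $P_N\subseteq\{0,1,*\}^{[N]}$ of VC-dimension 1 all of whose disambiguations have size at least $N^{(\log N)^{1-o(1)}}$.*

We build one total class that imitates all such partial classes. Wherever a partial function is undefined, the domain point will carry a proof that this function is absent from our class.

An *instance* is a tuple $I=(P,\varphi_1,\dots,\varphi_M)$. Here $P=\{p_1,\dots,p_M\}\subseteq\{0,1,*\}^{[N]}$ is a partial class of VC-dimension at most 1, written as a table, and the $\varphi_j$ are formulas. A *point of $I$* is a tuple
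$$x=\big(I,\ v,\ (s_j)_{j:\,p_j(v)=*}\big),\qquad v\in[N],$$
in which each $s_j$ satisfies $\varphi_j$. For each $j$ such that $\varphi_j$ is unsatisfiable, define
$$c_{I,j}(x)=\begin{cases}p_j(v)&\text{if $x$ is a point of $I$ with coordinate $v$,}\\0&\text{otherwise.}\end{cases}$$
This is a total binary function, since no point of $I$ has $p_j(v)=*$. Let $\mathcal H_{part}$ be the class of all the functions $c_{I,j}$.

This class has an efficient witness of arity 2. If the two inputs are not points of the same instance, output $(1,1)$. If they are, and their coordinates are equal, output $(0,1)$. Otherwise output a pattern that $P$ omits on their coordinates.

**Lemma 10** *Let $\mathcal T\in\mathrm{P/poly}$ be a set of samples that contains every sample realizable by $\mathcal H_{part}$. Let $P=\{p_1,\dots,p_M\}$ be a partial class on $[N]$ of VC-dimension at most 1, with each $p_j$ defined somewhere. For strings $x_1,\dots,x_N$, let $S_j$ list the examples $(x_v,p_j(v))$ with $p_j(v)\ne*$, repeating the last one to reach length $N$. Then there are distinct $x_1,\dots,x_N$ for which all the samples $S_j$ belong to $\mathcal T$.*

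**Proof** Take a hard pair with $\eta=1/(2M)$ and a large enough polynomial. Draw $\varphi_1,\dots,\varphi_M$ independently from $\mathcal Y$. Let $x_v$ be the point of the resulting instance $I$ with coordinate $v$ and assignments $s(\varphi_j)$.

The assignment $s(\varphi_j)$ occurs in $x_v$ only when $p_j(v)=*$, so it does not occur in $S_j$. If we draw $\varphi_j$ from $\mathcal N$ instead, then $S_j$ is labeled by $c_{I,j}$ and lies in $\mathcal T$. Hence $\Pr[S_j\notin\mathcal T]\le\eta$ in the original experiment. A union bound over $j$ completes the proof. ■

**Theorem 11** *The class $\mathcal H_{part}$ has VC-dimension 1 and an efficient agnostic learner. Every compression scheme for it that is efficient with advice has size $k(m)\ge(\log m)^{1-o(1)}$. In particular, it has property (L) and none of (C), (R) and (E).*

**Proof** The first claim follows from the witness and Theorem 6.

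Let $\rho$ be such a scheme, fix $N$, and put $k=k(N)$. Let $\mathcal T$ consist of all samples whose length is not $N$, together with the samples of length $N$ that have a code of size $k$. There are only constantly many codes to try, so $\mathcal T\in\mathrm{P/poly}$. It contains all realizable samples.

Apply Lemma 10 to $P_N$, discarding the nowhere defined function if it is present. Every $S_j$ has a code. So the functions $v\mapsto\rho(T,b,x_v)$, with $(T,b)$ ranging over all codes on $x_1,\dots,x_N$, disambiguate $P_N$. Theorem 9 gives
$$(2N+1)^k\,2^{k+1}\ \ge\ N^{(\log N)^{1-o(1)}},$$
which is the claimed bound. ■

By Theorem 6, size $O(\log m)$ is achievable for every class with property (L). The exponent in Theorem 11 is therefore optimal.

### 5.2. The range of a learner

For the other two separations we hide a key $K$ by two-out-of-many secret sharing (Shamir, 1979). Points from two different rows of a table reveal $K$, while the share in a single row says nothing about it. The target is simple on each row. The learner's hypothesis, however, will be forced to display $K$ on a row that the learner cannot locate.

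A *table* $\pi$ consists of formulas $\varphi_{r,e}$ for $r\in[q]$ and $e\in[d]$, and further formulas $\psi_1,\dots,\psi_d$, where $q<2^d$. We identify the rows $r$ with distinct nonzero elements of $\mathrm{GF}(2^d)$. A *point of $\pi$* is a tuple $(\pi,r,e,s,z)$ in which $s$ satisfies $\varphi_{r,e}$ and $z\in\mathrm{GF}(2^d)$.

For $\tau\in[q]$ and $K,a\in\mathrm{GF}(2^d)$, let $c_{\pi,\tau,K,a}$ be the indicator of the points of $\pi$ with
$$z=K+ar,\qquad K_e=1,\qquad r\ne\tau.\tag{1}$$
Here $K_e$ is bit $e$ of $K$. We define two classes.

- $\mathcal H_{row}$ consists of the functions $c_{\pi,\tau,K,a}$ for which every row other than $\tau$ contains at most one satisfiable formula.
- $\mathcal H_{key}$ is the subclass in which, in addition, $K_e=1$ exactly when $\psi_e$ is satisfiable.

**Lemma 12** *The class $\mathcal H_{row}$ has an efficient online learner that makes at most three mistakes, and an efficient compression scheme of size 3. The class $\mathcal H_{key}$ has property (R).*

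**Proof** Predict 0 until the first mistake. It occurs at a positive point, which gives $\pi$ and a pair $(r_1,z_1)$. Since $r_1\ne\tau$, all points of $\pi$ in row $r_1$ have the same column. So all points of $\pi$ with $(r,z)=(r_1,z_1)$ are positive. Predict 1 exactly on those.

A second mistake must occur at a positive point in another row. Interpolation then gives $K$ and $a$. Predict according to (1), omitting the condition $r\neq\tau$. A third mistake reveals $\tau$, after which the prediction is exact.

Given a realizable sample, feed this learner misclassified examples until none is left. The at most three examples used form a code. By the compression bound, this procedure is also an efficient PAC learner. On other samples it stops after three updates.

For $\mathcal H_{key}$, the table determines $K$. Each nonzero output on a realizable sample is then the intersection of three sets:

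- the points of some $\pi$ with $K_e=1$;
- the points whose pair $(r,z)$ lies on a given line, or equals a given pair;
- the complement of one row, or the whole domain.

These three families have VC-dimension at most 1, 2 and 1. Their intersections therefore form a class of finite VC-dimension. ■

Both lower bounds use the following experiment. Draw $\tau\in[q]$, columns $e(1),\dots,e(q)\in[d]$, and $K,a\in\mathrm{GF}(2^d)$, all uniformly and independently. Draw $\varphi_{r,e}$ from $\mathcal Y$ if $r=\tau$ or $e=e(r)$, and from $\mathcal N$ otherwise. For $\mathcal H_{row}$, draw every $\psi_e$ from $\mathcal N$. For $\mathcal H_{key}$, draw $\psi_e$ from $\mathcal Y$ if $K_e=1$ and from $\mathcal N$ otherwise.

When $\varphi_{r,e}$ is satisfiable, put
$$x_{r,e}=(\pi,r,e,s(\varphi_{r,e}),K+ar),\qquad Z(e)=x_{\tau,e}.$$
Let $D$ be uniform on the examples $(x_{r,e(r)},K_{e(r)})$ with $r\ne\tau$. It is realized by $c_{\pi,\tau,K,a}$. This target is 0 on every $Z(e)$, but the learner's hypothesis must behave differently.

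**Lemma 13** *Let $A$ learn $\mathcal H_{row}$ or $\mathcal H_{key}$ and be efficient with advice. Let $m=m(\epsilon,\epsilon)$ and $2^d>q\ge(4m+2)/\epsilon$. Run the corresponding experiment with a hard pair for $\eta=\epsilon/(4d)$ and a large enough polynomial. Then, for $S\sim D^m$, $h=A(S)$ and an independent uniform $e$,*
$$\Pr[h(Z(e))\ne K_e]\le3\epsilon.$$

**Proof** Draw rows $r_0,r_1,\dots,r_m$ independently and uniformly from all of $[q]$. Let $S'$ consist of the examples $(x_{r_i,e(r_i)},K_{e(r_i)})$ for $i\ge1$. Let $F(r)$ be the event that $A(S',x_{r,e(r)})\ne K_{e(r)}$.

Conditioned on no $r_i$ being $\tau$, all $m+1$ examples are independent draws from $D$. Hence
$$\Pr[F(r_0)]\le2\epsilon+(m+1)/q.$$

Now draw the formulas $\varphi_{\tau,e}$ with $e\ne e(\tau)$ from $\mathcal N$ instead. Neither $F(r_0)$ nor $F(\tau)$ uses their assignments, so the probability of each event changes by at most $d\eta$. In the changed experiment, row $\tau$ is distributed like every other row. So $\tau$, like $r_0$, is uniform and independent of everything else, and the two events have equal probability. In the original experiment, therefore,
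$$\Pr[F(\tau)]\le2\epsilon+(m+1)/q+2d\eta.$$

Finally, condition on $r_1,\dots,r_m\ne\tau$. This changes the probability by at most $m/q$. Now $S'\sim D^m$, and $e(\tau)$ is uniform and independent of $\pi,\tau,K,a$ and $S'$. The resulting bound is $2\epsilon+(2m+1)/q+2d\eta\le3\epsilon$. ■

**Lemma 14** *Let $d\ge17$. If at least half of the strings in $\{0,1\}^d$ are within Hamming distance $d/10$ of a set $\mathcal F\subseteq\{0,1\}^d$, then $\mathcal F$ has VC-dimension greater than $d/10$.*

**Proof** We have $\sum_{i\le d/10}\binom di\le2^{0.47d}$. So $|\mathcal F|\ge2^{0.53d-1}>2^{0.47d}$, and Sauer's lemma applies. ■

**Theorem 15** *The class $\mathcal H_{row}$ has property (C), but lacks property (R) even with advice.*

**Proof** Property (C) is part of Lemma 12. Let $A$ be a learner that is efficient with advice, and apply Lemma 13 with $\epsilon=1/60$ and $d$ large. By Markov's inequality, with probability at least $1/2$ the string $(h(Z(e)))_{e\in[d]}$ is within distance $d/10$ of $K$.

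All the points $Z(e)$ carry the same share $K+a\tau$. This share is uniform given $K$, $\pi$ and $\tau$, and the table is independent of $K$. So the whole tuple $Z=(Z(1),\dots,Z(d))$ is independent of $K$.

Fix a value of $Z$ for which the conditional probability is still at least $1/2$. Then at least half of all keys are within distance $d/10$ of the pattern on $Z$ of some output of $A$ on a realizable sample. By Lemma 14, these outputs have VC-dimension greater than $d/10$. Since $d$ is arbitrary, their VC-dimension is infinite. ■

**Theorem 16** *Let $A$ learn $\mathcal H_{key}$ and be efficient with advice. If $\mathcal H'$ contains all outputs of $A$ on realizable samples, then $\mathcal H'$ lacks property (L), even with advice. In particular, $\mathcal H_{key}$ has property (R) but lacks property (E), even with advice.*

**Proof** Suppose $A'$ learns $\mathcal H'$ and is efficient with advice. Let $m'$ be its sample size when both parameters are $1/10$. Apply Lemma 13 with $\epsilon=1/(100(m'+1))$ and $d\ge100m'$, choosing the polynomial large enough to cover $A'$ as well. Draw $e_0,\dots,e_{m'}$ uniformly and independently.

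Given $h$ and $Z$, the examples $(Z(e_i),h(Z(e_i)))$ are independent draws from a distribution realizable by $\mathcal H'$. From those with $i\ge1$, the learner $A'$ predicts $h(Z(e_0))$ with probability at least $0.8$. With probability at least $0.97$, we have $h(Z(e_i))=K_{e_i}$ for all $i$. Hence, from the examples $(Z(e_i),K_{e_i})$ with $i\ge1$, the learner $A'$ predicts $K_{e_0}$ with probability at least $0.77$.

This last experiment does not involve $h$, and it uses no assignment of any $\psi_e$. Drawing all the $\psi_e$ from $\mathcal N$ changes its success probability by at most $d\eta<0.01$. After this change $Z$ is independent of $K$, so the success probability is at most $1/2+m'/d\le0.51$. This is a contradiction.

For the last claim, a learner as in (E) could serve as both $A$ and $A'$. ■

This completes the proof of Theorem 4.

## 6. Learners with Polynomially Many Examples

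Lemma 13 needs more rows than the learner has examples. In the model of Valiant (1984), the number of examples may exceed the length of a domain point, which contains the whole table. We now use cryptography to specify exponentially many rows by a short string.

**Definition 17** *A* polynomial learner *for $\mathcal H$ is a randomized algorithm, possibly with advice, that receives $n,\epsilon,\delta$ and examples from a realizable distribution on $\{0,1\}^n\times\{0,1\}$. It runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and outputs a circuit that has error at most $\epsilon$ with probability at least $1-\delta$. It* uses *a class $\mathcal H'$ if, with probability at least $1-\delta$, this circuit agrees on $\{0,1\}^n$ with a member of $\mathcal H'$.*

The time bound is uniform over the class. We make no claim about learners whose running time may also grow with the description length of the target.

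**Theorem 18** *Suppose there are one-way functions secure against polynomial-size circuits. Then some class $\mathcal H_{owf}$ has an efficient online learner with at most three mistakes and satisfies the following. If a polynomial learner for $\mathcal H_{owf}$ uses $\mathcal H'$, then:*

1. *$\mathcal H'$ has VC-dimension greater than $n/120$ on $\{0,1\}^n$, for all large $n$ of the form $11\lambda^2+6\lambda$;*
2. *$\mathcal H'$ has no polynomial learner, proper or improper.*

The order of the first bound is optimal, since each hypothesis of the online learner is determined by three points.

The construction uses the commitment scheme of Naor (1991), with the equivocation method of Di Crescenzo et al. (1998). Hiding one exceptional branch among exponentially many is the all-but-one technique of Peikert and Waters (2008); see also Quach et al. (2021).

**The class.** For $\lambda\ge8$, let $\mathbb F=\mathrm{GF}(2^{4\lambda})$ and $\mathbb K=\mathrm{GF}(2^{6\lambda^2})$. Shorter strings are embedded in these fields by padding with zeros. One-way functions give a pseudorandom generator $G:\{0,1\}^\lambda\to\mathbb F$ (Håstad et al., 1999). They also give pseudorandom functions $\Phi_k:\{0,1\}^\lambda\to\{0,1\}$ with $\lambda$-bit keys (Goldreich et al., 1986).

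Let $d$ be the power of two in $[\lambda^2,2\lambda^2)$. For $K\in\mathbb K$, let $k$ be its first $\lambda$ bits and $u$ its next $d$ bits. Define
$$f_K(e)=\Phi_k(e)\oplus u_{\iota(e)},$$
where $\iota(e)\in[d]$ is given by the first $\log_2d$ bits of $e$.

The table is replaced by a tuple $\pi=(\alpha,\sigma_1,\dots,\sigma_\lambda)\in\mathbb F^{\lambda+1}$. An *opening* is a tuple $o=(t,e,s_1,\dots,s_\lambda)$ of $\lambda$-bit strings, and $t$ is its *branch*. Its *row* is the nonzero element
$$r(\pi,o)=\Big(1,\ t,\ \big(G(s_i)+e_i(\sigma_i+\alpha t)\big)_{i\le\lambda}\Big)\in\mathbb K.$$
Let $\Delta=\{G(s)+G(s'):s,s'\in\{0,1\}^\lambda\}$. Call a branch $t$ *binding* if $\sigma_i+\alpha t\notin\Delta$ for all $i$. In a binding branch, the row determines $e$.

A point is a triple $(\pi,o,z)$ with $z\in\mathbb K$. It has length $n=11\lambda^2+6\lambda$. Let $c_{\pi,\tau,K,a}$ be the indicator of the points with first component $\pi$ that satisfy
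$$z=K+a\,r(\pi,o),\qquad f_K(e)=1,\qquad t\ne\tau.$$
The class $\mathcal H_{owf}$ consists of these functions, over all $\lambda$, for which every branch other than $\tau$ is binding.

The online learner of Lemma 12 applies again. Positive points lie in binding branches, so all points with the same $\pi$, row and share as a positive point are positive. A second mistake reveals $K$ and $a$. A third reveals the branch $\tau$.

**The experiment.** Draw $\alpha,\tau,K,a$ and seeds $s_{i,0},s_{i,1}$ uniformly and independently. Set
$$\sigma_i=G(s_{i,0})+G(s_{i,1})+\alpha\tau,\qquad o(e)=(\tau,e,s_{1,e_1},\dots,s_{\lambda,e_\lambda}).$$
All the openings $o(e)$ have the same row $r^*=(1,\tau,(G(s_{i,0}))_i)$. Put
$$Z(e)=(\pi,o(e),K+ar^*).$$
Since $r^*\ne0$, the function $Z$ is independent of $K$. Let $D$ be the distribution of $(\pi,o,K+a\,r(\pi,o))$ for uniform $o$, labeled by $c_{\pi,\tau,K,a}$.

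Below, $h\in\mathcal H'$ refers to agreement on $\{0,1\}^n$, and "negl" denotes a quantity of size $\lambda^{-\omega(1)}$.

**Lemma 19** *Let $B$ be a polynomial learner for $\mathcal H_{owf}$ that uses $\mathcal H'$. Run it on $D$ with $\delta=\epsilon\ge1/\mathrm{poly}(\lambda)$, and let $h$ be its output. Then, for an independent uniform $e$,*
$$\Pr[h\notin\mathcal H']\le\epsilon+\mathrm{negl},\qquad\Pr[h(Z(e))\ne f_K(e)]\le2\epsilon+\mathrm{negl}.$$

**Proof** For $t\ne\tau$, the element
$$\sigma_i+\alpha t=G(s_{i,0})+G(s_{i,1})+\alpha(t+\tau)$$
is uniform, given the seeds and $\tau$. Since $|\Delta|\le2^{2\lambda}$, a union bound over $i$ and $t$ shows that the target lies in $\mathcal H_{owf}$ with probability at least $1-\lambda2^{-\lambda}$. This gives the first inequality.

The pair $(\alpha,o(e))$ is uniform. Given this pair, the unused seeds $s_{i,1-e_i}$ are independent and uniform, and each $\sigma_i$ is a known shift of $G(s_{i,1-e_i})$. A hybrid argument over $i$ shows that $(\pi,o(e))$ is computationally indistinguishable from uniform. The same then holds for $(\pi,o)$, where $o$ is an independent uniform opening. So these two pairs are indistinguishable from each other.

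Consider the following test on input $(\pi,o^*)$. It draws $K$ and $a$, and runs $B$ on points $(\pi,o,K+a\,r(\pi,o))$ with uniform $o$, labeled by $f_K(e)$. It accepts if the resulting circuit differs from $f_K(e^*)$ at $(\pi,o^*,K+a\,r(\pi,o^*))$, where $e^*$ is the second component of $o^*$.

The labels supplied to $B$ agree with the target unless some example has branch $\tau$, which has negligible probability. So, for uniform $o^*$, the test accepts with probability at most $2\epsilon+\mathrm{negl}$. By indistinguishability, the same bound holds for $o^*=o(e)$. This is the second inequality. ■

**Proof [Proof of Theorem 18]** For part 1, take $\epsilon=1/100$. For each $j\in[d]$, draw $e^{(j)}$ uniformly subject to $\iota(e^{(j)})=j$. By Lemma 19 and Markov's inequality, the following holds with probability at least $1/2$: the output $h$ lies in $\mathcal H'$, and its pattern on the points $Z(e^{(j)})$ is within distance $d/10$ of
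$$\big(\Phi_k(e^{(j)})\oplus u_j\big)_{j\in[d]}.$$
The string $u$ is uniform and independent of $Z$, $k$ and the $e^{(j)}$. Fix the latter so that the conditional probability is still at least $1/2$. Lemma 14 gives VC-dimension greater than $d/10\ge n/120$.

For part 2, suppose $B'$ is a polynomial learner for $\mathcal H'$. Let $m'=\mathrm{poly}(\lambda)$ bound the number of examples it draws when both parameters are $1/10$. Run $B$ with $\epsilon=1/(100(m'+1))$, and draw $e^{(0)},\dots,e^{(m')}$ uniformly and independently.

By Lemma 19, except with probability $0.03+\mathrm{negl}$, we have $h\in\mathcal H'$ and $h(Z(e^{(i)}))=f_K(e^{(i)})$ for all $i$. Whenever $h\in\mathcal H'$, the learner $B'$ predicts $h(Z(e^{(0)}))$ from the other examples labeled by $h$ with probability at least $0.8$. Hence, from the examples $(Z(e^{(i)}),f_K(e^{(i)}))$ with $i\ge1$, it predicts $f_K(e^{(0)})$ with probability at least $0.77-\mathrm{negl}$.

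Since $Z$ is independent of $K$, this last experiment can be run with only oracle access to $\Phi_k$: choose $u$ and the common share uniformly. If the oracle is a random function instead, the success probability is at most $1/2+m'2^{-\lambda}$. This contradicts the pseudorandomness of $\Phi$. ■

## 7. Conclusion and Future Work

The theory of computable learning has two parts. One characterizes learnability by witnesses, and it carries over to polynomial time. The other reduces learning to ERM over a larger class, and so to uniform convergence and constant-size compression. For algorithms with advice, each step of that reduction carries over exactly when $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Three questions remain open. First, without advice, $\mathrm P=\mathrm{NP}$ is sufficient for the equivalences and $\mathrm{NP}\subseteq\mathrm{P/poly}$ is necessary, and we have not closed this gap. Second, we do not know whether part 2 of Theorem 18 follows from the mere hardness of learning circuits. Third, our classes were designed for these proofs, and it would be interesting to find a natural class whose efficient learners must all have a range of infinite VC-dimension.

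## References

S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. On learnability with computable learners. In *ALT*, 2020.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

A. Amir, R. Beigel, and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 186, 2003.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33, 1983.

K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*, 2021.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 2000.

V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. In *COLT*, 2023.

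G. Di Crescenzo, Y. Ishai, and R. Ostrovsky. Non-interactive and non-malleable commitment. In *STOC*, 1998.

S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, and M. Wang. Overparameterization from computational constraints. In *NeurIPS*, 2022.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. In *ALT*, 2019.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

R. Karp and R. Lipton. Some connections between nonuniform and uniform complexity classes. In *STOC*, 1980.

D. Kattermann and L. S. Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

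R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63, 2016.

M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 4, 1991.

C. Peikert and B. Waters. Lossy trapdoor functions and their applications. In *STOC*, 2008.

L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.

W. Quach, B. Waters, and D. Wichs. Targeted lossy functions and applications. In *CRYPTO*, 2021.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

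V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

T. Sterkenburg. On characterizations of learnability with computable learners. In *COLT*, 2022.

L. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.
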